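# MAXIMA OF GLOBALLY CONVEX FUNCTIONS AND SECTIONS OF THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let C be a line-free closed convex body in a d-dimensional normed space, and let δ > 0. Suppose that φ is midpoint δ-quasiconvex with C compact, or midpoint δ-convex and bounded above on each ray in C. By a theorem of Hu, Klee and Larman, each value of φ is matched or exceeded at distance less than δρ(C) from an extreme point, where ρ(C) is a geometric constant that they estimate. We give short, self-contained proofs of the theorem and the estimates, and close a gap in the original argument. In Euclidean space, one trace computation replaces their recursion and calculus. It lowers their bound of about √(5d) to √(d+1), which is best possible for even d. The best constant for the maximum norm is also determined.

**Key words.** δ-convex, δ-quasiconvex, maximum, extreme point, simplex, cube section

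**AMS subject classifications.** 52A20, 52A40, 90C26

## Introduction

To maximize a convex function on a finite-dimensional compact convex set, it is enough to examine the extreme points. An objective function met in practice may be convex only on a large scale. Hu, Klee and Larman [HKL] showed that it is then enough to examine points near the extreme points, and they estimated how near.

Throughout, E is a real normed space of finite dimension d ≥ 1, and δ > 0. A *body* is a closed convex set C ⊂ E that has interior points and contains no line. A function φ: C → ℝ is *midpoint δ-convex* if

$$\varphi\big(\tfrac12(x+z)\big)\le \tfrac12\varphi(x)+\tfrac12\varphi(z)\qquad\text{whenever }x,z\in C,\ \|x-z\|\ge\delta .$$

It is *midpoint δ-quasiconvex* if this holds with max{φ(x), φ(z)} on the right. For c ∈ C, let ξ(C,c) be the distance from c to the set of extreme points of C, and put

$$\mu(C,c)=\max\{\|h\|: c\pm h\in C\},\qquad \rho(C)=\sup_{c\text{ not extreme}}\frac{\xi(C,c)}{\mu(C,c)},\qquad \rho(E)=\sup_{\text{bodies }C\subset E}\rho(C).$$

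We write $\mathbb R^d_2$ and $\mathbb R^d_\infty$ for $\mathbb R^d$ with the Euclidean and maximum norms. The main result of [HKL] has two parts.

**(A)** (Their Theorem 4.3.) Let φ be midpoint δ-quasiconvex with C compact, or midpoint δ-convex and bounded above on each ray in C. Then each value of φ is matched or exceeded at a point whose distance from some extreme point is less than δρ(C).

**(B)** (Their 5.3, 5.4, 5.6, 5.10 and 5.12.) Always ρ(E) ≤ d, with equality for some E. Moreover $\rho(\mathbb R^d_\infty)\ge d-1$ and $\rho(\mathbb R^2_2)=\sqrt3$. For d ≥ 2, the number $\rho(\mathbb R^d_2)$ is at most $\frac d{d-1}\sqrt{5d}$, and it is at least √d or √(d+1) according as d is odd or even.

We prove (A) and (B), and sharpen the latter to

$$\rho(\mathbb R^d_2)\le\sqrt{d+1}\quad(\text{with equality for even }d),\qquad \rho(\mathbb R^d_\infty)=\tfrac12\Big(d-1+\sqrt{(d-1)^2+4}\Big).$$

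It is suggested in [HKL] that the Euclidean lower bound may be exact. This is therefore true for even d, and we show that it is false for odd d ≥ 3.

The chief simplification is in the Euclidean estimate, which is the longest part of the original proof. That argument uses a lemma on facets, a recursion over the dimension and its explicit solution, and two minimizations by calculus, one of them special to the plane. Here the centered segments in a simplex are parametrized by a section of a cube. Squared length becomes a quadratic form, and the Cauchy–Schwarz inequality bounds its trace.

For (A), choosing a face of least dimension replaces the two partial orders of [HKL] and the lemma imported there from [K]. The original proof also has a gap: it applies the midpoint inequality at a point that need not be a midpoint (see 1.3). The repair takes an elementary lemma about intervals, so our proof of (A) is self-contained but not shorter than the incomplete one.

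From [HKL] we retain the treatment of rays, the idea of passing to an inscribed simplex, Theorem 3.1, and the regular simplex as an example. Lemma 2.2 is due to Ball and Prodromou [BP]; we include a proof and claim no novelty for it. Its use here was suggested by the work of Jiang, Lim and Parvatikar [JLP], who apply it to signed sums of unit vectors. Later studies of δ-convexity include [P1] and [P2], but we know of no later proof of (A) or improvement of (B).

Only the following textbook facts about convex sets in E are assumed [R, §§17–18].

- **(F1)** Each point of the convex hull of a set is a convex combination of d+1 points of that set.
- **(F2)** A compact convex set is the convex hull of its extreme points. A nonempty closed convex set that contains no line has an extreme point.
- **(F3)** A relative boundary point of a face of C lies in a face of smaller dimension. (A *face* is a convex subset F of C that contains each segment of C whose relative interior meets F.)

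There are three sections: 1. Maxima; 2. Sections of the cube; 3. Estimation of ρ(E). The last two are independent of the first.

## 1. Maxima

**1.1 LEMMA.** *Suppose that [−2,2] ⊂ [a,b], and that a set B ⊂ [a,b] contains the midpoint of any two of its points at distance at least 2. If a ∈ B and [½, b] ⊂ B, then 0 ∈ B.*

*Proof.* Suppose 0 ∉ B. Since a and 2 belong to B, we have a < −2. The supremum of [a,b]∖B lies in [0, ½]. Translate so that it becomes 0. Then still a < −2, and ]0, 3/2[ ⊂ B.

If x ∈ B and x < −2, then averaging x with the points of ]0, 3/2[ gives

$$\big]\tfrac x2,\ \tfrac x2+\tfrac34\big[\ \subset B. \tag{1}$$

When x < −4, this interval contains a point of ]x+2, −2[. Starting from a, we therefore reach in finitely many steps a point x ∈ B with −4 ≤ x < −2. For this x, the interval (1) contains a point w of ]−3/2, −1[. Averaging w with the points of ]1, 3/2[ shows that B contains a neighborhood of 0. This is impossible, because 0 = sup([a,b]∖B). □

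**1.2 THEOREM.** *Let φ be a real function on a body C, and let δ > 0. Assume that either*

(i) *C is compact and φ is midpoint δ-quasiconvex, or*

(ii) *φ is midpoint δ-convex and is bounded above on each ray in C.*

*If α is a value of φ, there are a point q ∈ C and an extreme point x of C with φ(q) ≥ α and ‖q − x‖ < δρ(C).*

*Proof.* Let A = {φ ≥ α} and B = C∖A. Under either hypothesis, B contains the midpoint of any two of its points at distance at least δ. Note that ρ(C) is positive, since ξ > 0 at interior points, and finite by 3.1. It thus suffices to find q ∈ A with μ(C,q) < δ, for then

$$\xi(C,q)\le\rho(C)\,\mu(C,q)<\delta\rho(C).$$

Suppose there is no such q, and let F be a face of least dimension that meets A.

Given q ∈ A∩F, choose h with ‖h‖ = δ/2 and q ± 2h ∈ C. The set I = C ∩ (q + ℝh) lies in F. Its endpoints are relative boundary points of F, so they belong to B by (F3).

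Suppose I is a ray with endpoint p. Then (ii) holds, so the sequence φ(p + k(q−p)), k = 0, 1, 2, …, has nondecreasing differences. The first difference is positive, so the sequence is unbounded above, contrary to (ii). Hence I is a segment with both ends in B.

Identify q + th with t, and apply Lemma 1.1 to B∩I in both directions. Since q ∉ B, the set A∩F contains points q + sh and q − th with s, t ≥ ½. Thus each point of A∩F is the midpoint of a segment of half-length δ/4 in K = conv(A∩F).

By (F1), any y ∈ K is a convex combination of points of A∩F in which some point has weight at least 1/(d+1). Moving that point along its segment shows that y is the midpoint of a segment in K of half-length δ/(4(d+1)). By compactness of the unit sphere, the closure of K has the same property. It therefore has no extreme point, contrary to (F2). □

**1.3 REMARK.** The proof in [HKL] infers from midpoint δ-quasiconvexity that φ is at least φ(q) at one end of the segment I. To see that this can fail, let φ be 0 at the dyadic rationals of [0,1] and 1 elsewhere. This function is midpoint δ-quasiconvex for every δ, yet φ(1/3) > max{φ(0), φ(1)}.

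The inference is valid under the stronger assumption that φ(y) ≤ max{φ(x), φ(z)} for every y ∈ [x,z] at distance at least δ/2 from both x and z. In that case our proof ends as soon as both ends of I are known to lie in B, and neither Lemma 1.1 nor the last two paragraphs are needed.

## 2. Sections of the cube

To bound ξ(C,c)/μ(C,c) from above, we may disregard points with ξ(C,c) = 0. After a translation and a dilation, we may then assume that c = 0 and ξ(C,0) = 1.

**2.1 LEMMA.** *If 0 ∈ C and ξ(C,0) = 1, there are unit vectors v₀, …, v_d ∈ C and numbers λᵢ ≥ 0 with*

$$\sum\lambda_i=1,\qquad \sum\lambda_iv_i=0. \tag{2}$$

*For any such system, put*

$$P=\Big\{\theta\in[-1,1]^{d+1}:\ \sum\lambda_i\theta_i=0\Big\},\qquad x(\theta)=\sum\theta_i\lambda_iv_i .$$

*Then $\mu(C,0)\ge\max_{\theta\in P}\|x(\theta)\|$, with equality when C is a simplex with vertices v₀, …, v_d.*

*Proof.* Let U be the closed unit ball. An extreme point of C∩U interior to U would be extreme in C, contrary to ξ(C,0) = 1. So all extreme points of C∩U are unit vectors, and (F1) and (F2) give (2).

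For θ ∈ P, the points ±x(θ) = Σλᵢ(1 ± θᵢ)vᵢ are convex combinations of the vᵢ and so lie in C. Conversely, let C be the simplex and let ±x ∈ C. The barycentric coordinates of x and −x are nonnegative and have averages λᵢ. They therefore have the form λᵢ(1 ± θᵢ) with θ ∈ P, and x = x(θ). □

In the next lemma, |·| is the Euclidean norm of ℝⁿ. Traces and eigenvalues on a subspace refer to the inner product inherited from ℝⁿ.

**2.2 LEMMA** (Ball and Prodromou). *If Q is a positive semidefinite quadratic form on a subspace H of ℝⁿ, then Q(θ) ≥ tr Q for some θ ∈ H ∩ [−1,1]ⁿ.*

*Proof.* Use induction on k = dim H, the case k = 0 being trivial. Let τ ≥ 0 be the least eigenvalue of Q, with eigenvector e. The form Q′ = Q − τ|·|² is positive semidefinite and vanishes at e, so its trace on H ∩ e^⊥ is tr Q − kτ. By induction, Q′ takes at least this value somewhere on the polytope H ∩ [−1,1]ⁿ. Being convex, it does so at a vertex θ.

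At least k coordinates of θ equal ±1. Otherwise some nonzero vector of H would vanish in all those coordinates, and θ could be moved both ways along it. Hence Q(θ) = Q′(θ) + τ|θ|² ≥ tr Q. □

## 3. Estimation of ρ(E)

We keep the notation of Lemma 2.1 and write μ = μ(C,0). An upper bound ρ(E) ≤ r amounts to showing that always μ ≥ 1/r. A lower bound ρ(E) ≥ r follows from one simplex with unit vertices that satisfies (2) and has ‖x(θ)‖ ≤ 1/r on P.

**3.1 THEOREM.** *Every d-dimensional E has ρ(E) ≤ d. Equality holds for the subspace of $\mathbb R^{d+1}_\infty$ on which the coordinates sum to 0.*

*Proof.* By (2) and the triangle inequality, λᵢ ≤ 1 − λᵢ. Taking θᵢ = 1 and θⱼ = −λᵢ/(1−λᵢ) for j ≠ i gives a point of P with x(θ) = λᵢvᵢ/(1−λᵢ). Thus

$$\mu\ge\frac{\lambda_i}{1-\lambda_i}\qquad\text{for each }i. \tag{3}$$

Some λᵢ is at least 1/(d+1), so μ ≥ 1/d.

In the stated subspace, let vᵢ have i-th coordinate 1 and all other coordinates −1/d, and take equal weights. Then x(θ) = θ/d on P, so ‖x(θ)‖ ≤ 1/d. □

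**3.2 THEOREM.** *For every d ≥ 1, $\sqrt d\le\rho(\mathbb R^d_2)\le\sqrt{d+1}$. For even d, $\rho(\mathbb R^d_2)=\sqrt{d+1}$.*

*Proof.* Put n = d+1, λ = (λ₀, …, λ_d) and s = Σλᵢ². The form Q(θ) = ‖Σθᵢλᵢvᵢ‖² has trace s on ℝⁿ. By (2) and the Cauchy–Schwarz inequality,

$$Q(\lambda)=\Big\|\sum\big(\lambda_i-\tfrac1n\big)\lambda_iv_i\Big\|^2\le\sum\big(\lambda_i-\tfrac1n\big)^2\cdot\sum\lambda_i^2=\big(s-\tfrac1n\big)s .$$

The trace of Q on the hyperplane λ^⊥ is therefore s − Q(λ)/s ≥ 1/n. Lemma 2.2 gives θ ∈ P with Q(θ) ≥ 1/n, and so μ ≥ 1/√(d+1).

For the lower bounds, take a regular simplex, with ⟨vᵢ,vⱼ⟩ = −1/d for i ≠ j, and equal weights. For θ ∈ P,

$$\|x(\theta)\|^2=\frac{\sum\theta_i^2}{d(d+1)}\le\frac{\sum|\theta_i|}{d(d+1)}\le\frac1d .$$

If d is even, then either the positive θᵢ or the negative θᵢ number at most d/2. Since Σθᵢ = 0, it follows that Σ|θᵢ| ≤ d, and so ‖x(θ)‖² ≤ 1/(d+1). □

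**3.3 THEOREM.** *For every d ≥ 1, $\rho(\mathbb R^d_\infty)=r$, where $r=\tfrac12\big(d-1+\sqrt{(d-1)^2+4}\big)>d-1$.*

*Proof.* Note that r ≥ 1 and

$$\frac1r+\frac{d-1}{r+1}=1. \tag{4}$$

Each of the d+1 vectors vᵢ has a coordinate equal to ±1. Hence some coordinate functional f has |f(vᵢ)| = |f(vⱼ)| = 1 for two indices i ≠ j. The choice θₖ = f(vₖ) lies in P and gives

$$\mu\ge f(x(\theta))=\sum\lambda_kf(v_k)^2\ge\lambda_i+\lambda_j .$$

By (3), each of the other weights is at most μ/(1+μ). Thus 1 ≤ μ + (d−1)μ/(1+μ). The right side increases with μ, so (4) gives μ ≥ 1/r.

For the reverse inequality, define v₀, …, v_d as follows. For 1 ≤ k < d, the k-th coordinate of vᵢ is 1 if i = k and −1/r otherwise. The last coordinate is 1 for v₀, is −1 for v_d, and is 0 for the rest. Put λ₀ = λ_d = 1/(2r), and λₖ = 1/(r+1) for 1 ≤ k < d. The vᵢ are unit vectors, and (2) holds in view of (4).

When Σtᵢ = 0, the coordinates of Σtᵢvᵢ are (1 + 1/r)tₖ for 1 ≤ k < d, followed by t₀ − t_d. This shows that the vᵢ are affinely independent. With tᵢ = θᵢλᵢ, it also shows that ‖x(θ)‖ ≤ 1/r on P. □

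This completes the proof of (A) and (B). We close by showing that the regular simplex is not extremal in odd dimensions above 1.

**3.4 REMARK.** *If d ≥ 3 is odd, then $\rho(\mathbb R^d_2)>\sqrt d$.*

*Proof.* Let u₁, …, u_d be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}_2$. For 0 < ε < 1 and 1 ≤ i ≤ d, put

$$v_0=(0,1),\quad v_i=\big(\sqrt{1-\varepsilon^2}\,u_i,\,-\varepsilon\big),\qquad \lambda_0=\frac{\varepsilon}{1+\varepsilon},\quad\lambda_i=\frac1{d(1+\varepsilon)} .$$

For θ ∈ P we have $|\sum_{i\ge1}\theta_i|\le d\varepsilon$. Counting signs as in 3.2 gives $\sum_{i\ge1}\theta_i^2\le d-1+d\varepsilon$. Also $\|\sum_{i\ge1}\theta_iu_i\|^2\le\frac d{d-1}\sum_{i\ge1}\theta_i^2$, and the last coordinate of x(θ) is εθ₀. Hence

$$\|x(\theta)\|^2\le\frac{1+\frac d{d-1}\varepsilon}{d(1+\varepsilon)^2}+\varepsilon^2 .$$

Since d/(d−1) < 2, the right side is less than 1/d for small ε. □

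We do not know the exact value of $\rho(\mathbb R^d_2)$ for any odd d ≥ 3.
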